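# On the Asymptotic Optimality of Cross-Validation for Dynamic Models: A Lag Window Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized least squares with exogenous regressors and a fixed number of parameters, generalized and leave-one-out cross-validation (CV) are known to find the risk-optimal hyper-parameter. We show that this fails already for a Gaussian first-order autoregression, and we determine exactly which CV methods succeed. The setting covers smooth penalized estimators and weakly dependent data, with feedback and misspecification allowed.

Each CV method has a lag window, and so does each prediction task. A method is asymptotically optimal for all models if and only if the two windows agree in the limit and two explicit norms vanish. One-step forecasting has window $1/2$, leave-one-out CV has window $0$, and CV with long two-sided gaps or long contiguous folds has window $1$. None of these methods is therefore optimal for forecasting, and neither is expanding-window validation. Deleting a growing block on one side of the test point is optimal, and a growing rolling window is optimal exactly when its length is $o(n^{2/3})$.

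For ridge regression in Gaussian systems with dimension proportional to $n$, the one-sided method remains consistent, whereas leave-one-out and two-sided CV can have non-vanishing regret.

## 1. Introduction

Suppose that the data obey
$$y_t=x_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$
where $x_t\in\mathbb R^p$ may contain past outputs, as in an ARX model, or inputs produced by a feedback controller. With the data stacked in $y$ and $X$, the regularized least squares (RLS) estimator is
$$\widehat\beta(\eta)=(X^TX+\Lambda(\eta))^{-1}X^Ty. \tag{2}$$
Ridge regression has $\Lambda=\eta I_p$, and kernel-based regularization has $\Lambda=\sigma^2K(\eta)^{-1}$.

More generally, given losses $\ell_t$, a penalty $\pi_\eta$ and a set $T$ of training times, let
$$\widehat\beta_T(\eta)\in\arg\min_{\theta\in\Theta}\Big\{\sum_{t\in T}\ell_t(\theta)+\pi_\eta(\theta)\Big\}. \tag{3}$$
We omit the subscript when $T=\{1,\dots,n\}$. The estimator (2) corresponds to $\ell_t=\frac12(y_t-x_t^T\theta)^2$ and $\pi_\eta=\frac12\theta^T\Lambda(\eta)\theta$. The hyper-parameter $\eta\in\Omega$ is commonly chosen by cross-validation (CV).

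### 1.1 Optimality Criteria

Three risks are relevant to this choice.

#### 1.1.1 The in-sample risk

Mu, Chen and Ljung [1, 2] use, up to a factor of two,
$$R_n^{\rm in}(\eta)=\frac1{2n}E\|X\beta-X\widehat\beta(\eta)\|^2 .$$
For fixed $p$ they call an estimator of $\eta$ asymptotically optimal (a.o.) if it tends to the limit of the risk minimizers.

It is shown in [1] that generalized CV (GCV) is a.o. The corresponding first-order property is obtained there for leave-one-out CV (LOOCV), leave-$d$-out CV and $r$-fold CV with $r\to\infty$, and it is found to fail for hold-out. The regressors in [1] are deterministic or uncorrelated with the whole noise vector, which excludes lagged outputs and feedback. Related results on CV tuning for independent data appear in [3, 4].

#### 1.1.2 The risk on an independent experiment

With $L(\theta)=E\ell_0(\theta)$, the risk on a new realization of the process is
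$$R_{n,\infty}(\eta)=EL(\widehat\beta(\eta)).$$

#### 1.1.3 The forecasting risk

If the model is used on the continuation of the same record, the risk at horizon $k\ge1$ is
$$R_{n,k}(\eta)=E\ell_{n+k}(\widehat\beta(\eta)).$$
One-step forecasting has $k=1$. A direct $k$-step regression has horizon $k$. For least squares autoregression, the two out-of-sample risks have the same leading estimation term [5]. We shall see that they nevertheless call for different hyper-parameters.

### 1.2 Earlier Work on Dependent Data

Ordinary CV has been justified as an estimator of prediction error for autoregressions with uncorrelated errors [6, 7]. Other authors delete a block on both sides of the test point [8, 9], or train on the past only [10]. Rabinowicz and Rosset [11] show that CV is suitable when the dependence between test and training data matches that of the prediction task. Model selection for Bayesian ARX models is studied in [12]. High-dimensional ridge regression with correlated exogenous samples, including correlated test points, is studied in [13].

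Deleting observations just after the test data is not a new idea. It is the embargo of [14], and a version appears in the preprint of [15]. Lag windows are also familiar from block resampling for variance estimation [16]. To our knowledge, however, no earlier work determines which of these methods find the optimal hyper-parameter of a dynamic model.

### 1.3 Problem Statement

We ask for a necessary and sufficient condition under which an arbitrary CV method is a.o. at a given horizon. Consistent estimation of the prediction error does not settle this. For fixed $p$ the hyper-parameter changes the risk only at order $n^{-2}$, and the neighbours of the test point contribute at that same order.

Section 2 finds the limit of the risk, and Section 3 describes the CV methods. Section 4 contains the characterization (Theorem 2) and its consequences. Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendices.

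## 2. Limit of the Risk and Definition of Optimality

Let $(e_j)_{j\in\mathbb Z}$ be i.i.d. For a function $Y$ of this sequence, $Y^{(j)}$ is obtained by replacing $e_j$ with an independent copy. We write $|f|_r$ for the norm of $C^r(\Theta)$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The dimension $p$ is fixed except in Section 4.5.

**Assumption 1.**

1. $\Theta\subset\mathbb R^p$ is compact and convex, and $\ell_t=\mathcal L((e_{t+j})_{j\in\mathbb Z})$ for a measurable map $\mathcal L$ into $C^5(\Theta)$.
2. For every $q<\infty$ we have $|\ell_0|_5\in L^q$, and $\vartheta_q(t)=\big\||\ell_t-\ell_t^{(0)}|_5\big\|_{L^q}$ is summable over $t\in\mathbb Z$.
3. $L$ has a unique minimizer $\beta$, which is interior, and $H=\nabla^2L(\beta)$ is positive definite.

**Assumption 2.** $\Omega$ is a compact metric space, and $\eta\mapsto\pi_\eta$ is continuous into $C^5(\Theta)$.

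**Remark 1.** The coefficients $\vartheta_q$ are Wu's physical dependence measures [17]. Assumption 1 holds for ARX models in a stable open or closed loop driven by i.i.d. signals with all moments, provided $Ex_tx_t^T$ is positive definite and $\beta$ is interior to $\Theta$. The model need not be correct. The results also apply to the unconstrained estimator (2) when $\Lambda(\eta)$ is continuous and positive definite; see the proof of Lemma B3.

Let $\xi_t$ collect the centred derivatives of $\ell_t$ at $\beta$ of orders one to four. Put
$$\phi_t=-H^{-1}\nabla\ell_t(\beta),\qquad D_t=\nabla^2\ell_t(\beta)-H,\qquad L_3=\nabla^3L(\beta),$$
$$g=\nabla\pi_\eta(\beta),\qquad \Pi=\nabla^2\pi_\eta(\beta),\qquad v=H^{-1}g .$$
Define the symmetric bilinear form
$$\Psi_\eta(\xi_i,\xi_j)=\phi_i^T\Pi\phi_j-L_3[v,\phi_i,\phi_j]-v^T(D_i\phi_j+D_j\phi_i), \tag{4}$$
and let $\gamma_\eta(h)=E\Psi_\eta(\xi_0,\xi_h)$. By Lemma B1, $\sum_h\sup_\eta|\gamma_\eta(h)|<\infty$.

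A *lag window* is a sequence $w(h)\in[-1,1]$, $h\ge1$. It determines the function
$$W(\eta;w)=\tfrac12g^TH^{-1}g-\gamma_\eta(0)-2\sum_{h\ge1}w(h)\gamma_\eta(h). \tag{5}$$

**Proposition 1.** *Let Assumptions 1–2 hold, let $k\in\{1,2,\dots,\infty\}$, and let $R^0_{n,k}$ be the risk of (3) without a penalty. Then, uniformly on $\Omega$,*
$$n^2\big(R_{n,k}(\eta)-R^0_{n,k}\big)\to W(\eta;w^{(k)}),\qquad w^{(k)}(h)=\begin{cases}1,&h<k,\\ 1/2,&h\ge k.\end{cases}$$

**Definition 1.** An estimator $\widehat\eta_n$ is *a.o. at horizon $k$* if
$$n^2\big(R_{n,k}(\widehat\eta_n)-\inf_\Omega R_{n,k}\big)\to0\quad\text{in probability}.$$

Here the deterministic function $R_{n,k}$ is evaluated at $\widehat\eta_n$. By Proposition 1 and compactness, the condition is equivalent to convergence in probability of $\widehat\eta_n$ to the set of minimizers of $W(\cdot\,;w^{(k)})$. It is thus the notion of [1], applied to $R_{n,k}$.

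## 3. CV Methods and Their Lag Windows

A *split* is a pair $(t,T)$, where $t\in\{1,\dots,n\}$ is a test time and $T\subset\{1,\dots,n\}\setminus\{t\}$ is a training set of size $m=|T|\ge1$. A *CV method* is a sequence of non-random probability distributions $\mathsf P_n$ on splits. Its criterion is
$$\mathscr C_n(\eta)=\sum_{(t,T)}\mathsf P_n(t,T)\,\ell_t(\widehat\beta_T(\eta)).$$
Our only requirement is that the smallest training size $\underline m_n$ tends to infinity.

Let $s_n=\sum\mathsf P_n(t,T)m^{-2}$, and let $\mathsf E$ denote the average over splits under $\mathsf Q_n=\mathsf P_nm^{-2}/s_n$. When $m$ is constant, $\mathsf Q_n=\mathsf P_n$. The estimator $\widehat\eta_n$ is any measurable point at which $\mathscr C_n$ is within $s_n/n$ of its infimum.

With $\mathbf 1_T\in\mathbb R^n$ the indicator vector of $T$ and $\operatorname{sym}B=(B+B^T)/2$, define
$$b_n=\mathsf E\big[m\mathbf 1_{\{t\}}-\mathbf 1_T\big],\qquad A_n=\operatorname{sym}\mathsf E\big[(\mathbf 1_T/m-\mathbf 1_{\{t\}})\mathbf 1_T^T\big]. \tag{6}$$
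The lag window of the method is
$$w_n(h)=\sum_i(A_n)_{i,i+h}=\mathsf E\Big[\frac{|T\cap(T+h)|}{m}-\frac{1\{t-h\in T\}+1\{t+h\in T\}}2\Big]. \tag{7}$$
It compares how often a training point and the test point have a training neighbour at distance $h$. None of $b_n$, $A_n$, $w_n$ depends on the model or the data.

The following methods will be examined.

- **Gap CV.** The time $t$ is uniform, and $T$ is the complement of $B_t=\{t-l_-,\dots,t+l_+\}$, with indices modulo $n$. LOOCV has $l_-=l_+=0$. The case $l_-=l_+$ is the cyclic form of $h$-block CV [8]. We call the case $l_-=0$ *one-sided*.
- **Leave-$d$-out CV.** All splits with $m=n-d$ are equally likely.
- **$r$-fold CV.** The times are divided into $r\ge2$ equal folds, $t$ is uniform, and $T$ is the complement of its fold. The folds are either *contiguous* (intervals) or *interleaved* (residue classes modulo $r$).
- **Expanding window.** Here $T=\{1,\dots,t-1\}$, with arbitrary weights on $t$.
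- **Rolling window.** Here $T=\{t-m,\dots,t-1\}$, with $t$ uniform on $\{m+1,\dots,n\}$.

For (2) we also consider
$$\mathscr C_{\rm gcv}(\eta)=\frac{\|y-X\widehat\beta(\eta)\|^2}{2n(1-\operatorname{Tr}M/n)^2},\qquad M=X(X^TX+\Lambda)^{-1}X^T .$$

## 4. Main Results

### 4.1 Asymptotic Optimality of an Arbitrary CV Method

The first theorem identifies what a CV method minimizes.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $\mathscr C_n^0$ be the criterion without a penalty. For each $q<\infty$ there is a constant $C_q$, independent of $n$ and of the method, such that*
$$\Big\|\sup_{\eta\in\Omega}\Big|\frac{\mathscr C_n(\eta)-\mathscr C^0_n}{s_n}-W(\eta;w_n)\Big|\Big\|_{L^q}\le C_q\big(\|b_n\|+\|A_n\|_F+\underline m_n^{-1/4}\big).$$

We call a method *universally a.o. at horizon $k$* if it is a.o. at that horizon for all processes, losses and penalties satisfying Assumptions 1–2.

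**Theorem 2.** *For any CV method and any $k\in\{1,2,\dots,\infty\}$, the following are equivalent.*

1. *The method is universally a.o. at horizon $k$.*
2. *For all sufficiently small $a>0$, it is a.o. at horizon $k$ for ridge estimation of*
$$y_t=ay_{t-1}+e_t,\qquad e_t\sim N(0,1),$$
*with $\Theta=[-1,1]$ and $\Omega=[0,2/a^2]$.*
3. *As $n\to\infty$,*
$$\|b_n\|\to0,\qquad\|A_n\|_F\to0,\qquad w_n(h)\to w^{(k)}(h)\ \text{ for every }h\ge1. \tag{8}$$

**Remark 2.** A method that fails for some model thus fails for a correctly specified Gaussian autoregression with one parameter. No method is universally a.o. at two different horizons. Condition (8) is also unchanged if the method is reversed in time, although the process need not be reversible. The reason is the symmetry of (4).

**Remark 3.** For independent data $\gamma_\eta(h)=0$ when $h\ge1$, so the window has no effect. The obstruction found in [1] for a fixed number of folds corresponds to $\|A_n\|_F\not\to0$, and the one for hold-out to $\|b_n\|\to\infty$.

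### 4.2 Asymptotic Optimality of the Standard Methods

**Theorem 3.** *In this theorem, "optimal" means universally a.o.*

1. *Gap CV with $l_-+l_+=o(n)$ is optimal at horizon $k$ if and only if*
$$\min(l_-,l_+)\to k-1\quad\text{and}\quad\max(l_-,l_+)\to\infty .$$
2. *Leave-$d$-out CV, including LOOCV, has $b_n=0$, $\|A_n\|_F\to0$ and $w_n\to0$. It is optimal at no horizon.*
3. *Contiguous $r$-fold CV is optimal if and only if $k=\infty$, $r\to\infty$ and $n/r\to\infty$. Interleaved $r$-fold CV is optimal at no horizon. If $r\to\infty$ and $n/r\to\infty$, the average of these two criteria is optimal at horizon $1$.*
4. *Expanding-window validation is optimal at no horizon. The same is true of every method with a bounded number of distinct training sets, such as hold-out.*
5. *The rolling window with $m\to\infty$ is optimal if and only if $k=1$ and $m=o(n^{2/3})$.*
6. *Among methods that use $m\to\infty$ training times, all earlier than the test time, one that is optimal at horizon $1$ exists if and only if $m=o(n^{3/4})$.*

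For forecasting at horizon $k$, it therefore suffices to delete exactly $k-1$ predecessors of the test point and a slowly growing number of its successors. Short rolling windows can work because the limiting optimal penalty in (3) does not depend on the sample size.

### 4.3 Risk of the Tuned Estimator

When $\eta$ is chosen from a grid, the windows also determine the risk of the final estimator, including the randomness of the selection. For $k=\infty$, read $\ell_{n+k}$ as $L$.

**Theorem 4.** *Let Assumptions 1–2 hold with $\Omega$ finite. Suppose that $w_n\to w$ pointwise, that $W(\cdot\,;w)$ has a unique minimizer $\eta_w$, and that $\|b_n\|+\|A_n\|_F+1/\underline m_n=O(n^{-c})$ for some $c>0$. Then*
$$n^2\Big(E\ell_{n+k}\big(\widehat\beta(\widehat\eta_n)\big)-\min_\Omega R_{n,k}\Big)\to W(\eta_w;w^{(k)})-\min_\Omega W(\cdot\,;w^{(k)}).$$

### 4.4 GCV and the In-Sample Risk of the RLS Estimator

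**Assumption 3.** In (1), conditionally on $x_t$ and $(x_j,y_j)_{j<t}$, the noise $\varepsilon_t$ has mean $0$ and constant variance $\sigma^2>0$.

Put $\Sigma=Ex_tx_t^T$ and
$$\mu=-\Sigma^{-1}\sum_{h\ge1}E\big[x_hx_h^T\Sigma^{-1}x_0\varepsilon_0\big]. \tag{9}$$
The vector $\mu/n$ is the leading bias of least squares, which is classical for autoregressions [18].

**Theorem 5.** *Consider the RLS estimator under Assumptions 1–3. For a constant window $w\equiv\omega$,*
$$W(\eta;\omega)=\tfrac12\beta^T\Lambda\Sigma^{-1}\Lambda\beta-\sigma^2\operatorname{Tr}(\Sigma^{-1}\Lambda)-2\omega\,\beta^T\Lambda\mu. \tag{10}$$
*Moreover:*

1. *After subtraction of a term free of $\eta$, $n^2R_n^{\rm in}(\eta)$ converges uniformly to $W(\eta;\frac12)$.*
2. *After subtraction of a term free of $\eta$, $n^2\mathscr C_{\rm gcv}(\eta)$ converges uniformly in probability to $W(\eta;0)$.*
3. *Each of GCV, LOOCV and leave-$d$-out CV is a.o. at horizon $1$ for all continuous positive definite families $\Lambda(\eta)$ if and only if $\beta=0$ or $\mu=0$.*

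The criterion of [1] thus coincides with horizon $1$. The limit function of [1] is $2W(\eta;0)/\sigma^4$, and lagged outputs or feedback add the last term of (10).

### 4.5 Dimension Proportional to the Sample Size

When $p$ is of order $n$, the treatment of the neighbours matters at leading order.

**Assumption 4.** We have $p\le Cn$ and $(x_t,y_t)=\sum_{j\ge0}C_je_{t-j}$, where the $e_j$ are independent standard Gaussian vectors and $\|C_j\|\le C\varrho^j$. The matrices $C_j$ may depend on $n$, but $C$ and $\varrho<1$ do not.

**Theorem 6.** *Consider (2) with $\Lambda=(n/\tau)I_p$ and $\tau\in[0,\tau_0]$, where $\tau=0$ gives the zero estimator.*

1. *Under Assumption 4, one-sided gap CV with $l_+=\lceil\log^2n\rceil$ satisfies, for all fixed $\tau_0,\epsilon>0$,*
$$\sup_{\tau\le\tau_0}|\mathscr C_n(\tau)-R_{n,1}(\tau)|=O_p(n^{-1/2+\epsilon}).$$
2. *For each of LOOCV and gap CV with $l_-=l_+=\lceil\log^2n\rceil$, there are models satisfying Assumptions 3–4 and constants $\tau_0,c>0$ such that*
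$$P\Big(R_{n,1}(\widehat\tau_n)-\inf_{\tau\le\tau_0}R_{n,1}(\tau)\ge c\Big)\to1 .$$

## 5. An Example in Closed Form

Let $x_{t+1}=ax_t+e_{t+1}$ in $\mathbb R^p$, with $e_t\sim N(0,I_p)$ and $0<|a|<1$. Let $y_t$ be the first coordinate of $x_{t+1}$, and let $\iota$ be the first unit vector. Then $\beta=a\iota$ and $\Sigma=I_p/(1-a^2)$.

By the formula for Gaussian fourth moments, the $h$th expectation in (9) is $(p+1)a^{2h-1}\iota$. Hence $\mu=-(p+1)\beta$, and for ridge regression
$$W(\eta;\omega)=\tfrac12a^2(1-a^2)\eta^2-\big[p(1-a^2)-2\omega(p+1)a^2\big]\eta .$$
If $\Omega$ contains $p/a^2$, then GCV and LOOCV converge to this value, and
$$W\big(p/a^2;\tfrac12\big)=\frac{p}{2a^2}\big[(3p+2)a^2-p\big].$$
This is positive in every dimension once $a^2\ge1/3$. The selected penalty then forecasts worse than no penalty.

The table shows the case $p=1$, $a=1/2$, with gaps of length $\lceil\log n\rceil$.

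| Method | Window | Limit of $\widehat\eta_n$ | Limit of $n^2(R_{n,1}(\widehat\eta_n)-R_{n,1}^0)$ |
|---|---|---|---|
| LOOCV | $0$ | $4$ | $+1/2$ |
| One-sided gap | $1/2$ | $4/3$ | $-1/6$ (optimal) |
| Two-sided gap | $1$ | $0$ | $0$ |

On any finite grid in $[0,\infty)$ containing these three values, Theorem 4 shows that the last column also gives the actual risk difference of the tuned estimator. LOOCV overshoots so far that regularization is harmful, while the two-sided gap switches regularization off.

## 6. Conclusions

Whether a CV method tunes dynamic models optimally can be read from its splits through condition (8). Long two-sided gaps and long contiguous folds are appropriate when the model will be used on a new experiment. One-step forecasting of the same record requires the window $1/2$, which a one-sided gap provides.

The results assume stationarity, moments of all orders and a compact hyper-parameter set. When $\Omega$ is a continuum, fluctuations of $\widehat\eta_n$ can add a further term of order $n^{-2}$ to the risk of the tuned estimator, as found for finite impulse response models in [19]. As in [1], that term is not part of Definition 1, and we have not computed it.

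## Appendix A. Proofs of the Results

We write $Y=O_*(a)$ if $\|\sup_\eta|Y|\|_{L^q}\le C_qa$ for every $q<\infty$, with constants independent of the split and the method. Outer expectations are used if a supremum is not measurable. A bar denotes an average over $T$. Put
$$\epsilon_n=\underline m_n^{-1/2}+\max_i\mathsf Q_n(t=i)\le2 .$$
Since $(b_n)_i\ge\underline m_n\mathsf Q_n(t=i)-1$, we have
$$\epsilon_n\le\underline m_n^{-1/2}+(1+\|b_n\|)/\underline m_n. \tag{A1}$$

### A.1 Proof of Proposition 1

Take expectations in Lemma B3 with $T=\{1,\dots,n\}$ and $t=n+k$. The terms linear in $\xi$ have mean zero. By (B2) and (B3), the cubic term has mean $O(n^{-1/2})$. Since $\gamma_\eta(-h)=\gamma_\eta(h)$,
$$nE\Psi_\eta(\bar\xi-\xi_{n+k},\bar\xi)=\gamma_\eta(0)+2\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\gamma_\eta(h)-\sum_{h=k}^{n+k-1}\gamma_\eta(h).$$
Dominated convergence gives the claim. For $k=\infty$, use an independent copy of $\ell_0$ as the test loss. The last sum is then absent. ∎

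### A.2 Proof of Theorem 1

Average Lemma B3 under $\mathsf Q_n$, and apply Lemma B2 to each coordinate of the terms containing $c_\eta$ and $c'_\eta$. By (6) and the symmetry of $\Psi_\eta$,
$$\frac{\mathscr C_n(\eta)-\mathscr C_n^0}{s_n}=\tfrac12g^Tv+\sum_i(b_n)_i\,g^T\phi_i-\sum_{i,j}(A_n)_{ij}\Psi_\eta(\xi_i,\xi_j)+O_*(\sqrt{\epsilon_n}). \tag{A2}$$
Because $t\notin T$, we have $\operatorname{Tr}A_n=1$. The mean of the first three terms on the right is therefore $W(\eta;w_n)$.

The two sums are finite linear combinations of linear and quadratic forms in the coordinates of the $\xi_i$, with coefficients bounded uniformly in $\eta$. By Lemma B1 they differ from their means by $O_*(\|b_n\|)$ and $O_*(\|A_n\|_F)$. Finally, (A1) gives $\sqrt{\epsilon_n}\le C(\underline m_n^{-1/4}+\|b_n\|)$. ∎

### A.3 Proof of Theorem 2

Under (8), dominated convergence gives $W(\cdot\,;w_n)\to W(\cdot\,;w^{(k)})$ uniformly. Theorem 1 and Proposition 1 then show that 3 implies 1. Clearly 1 implies 2. We now assume 2 and prove 3.

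*Step 1: the criterion.* For the autoregression,
$$H=(1-a^2)^{-1},\qquad\phi_t=H^{-1}y_{t-1}e_t,\qquad D_t=y_{t-1}^2-H .$$
The formula for Gaussian fourth moments gives $\gamma_\eta(0)=\eta/H$ and $\gamma_\eta(h)=-2\eta a^{2h}/H$ for $h\ge1$. For $a^2<1/5$, the unique minimizer of $W(\cdot\,;w^{(k)})$ is the interior point
$$\eta^*=a^{-2}\Big(1-4\sum_{h\ge1}w^{(k)}(h)a^{2h}\Big).$$
With $c=a^2/H$, the right side of (A2) equals $\frac12c\eta^2-S_n\eta+O_*(\sqrt{\epsilon_n})$, where
$$S_n=\sum_{i,j}(A_n)_{ij}\,\phi_i(\phi_j-2aH^{-1}D_j)-a\sum_i(b_n)_i\phi_i .$$

*Step 2: a lower bound for the variance.* We claim that, for each sufficiently small $a>0$,
$$\|A_n\|_F+\|b_n\|\le C_a(\operatorname{Var}S_n)^{1/2}. \tag{A3}$$
Let $I_r$ be the multiple Wiener integral of order $r$ over $\ell^2(\mathbb Z)$. Define linear maps $U_a,V_a$ into the symmetric tensors by
$$\sum_iz_i\phi_i=I_2(U_az),\qquad\sum_iz_iD_i=I_2(V_az).$$
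The variables $\phi_i-e_{i-1}e_i$ are orthogonal and have norm $O(a)$, so $\|U_a-U_0\|=O(a)$. Since $\operatorname{Cov}(D_0,D_h)=2H^2a^{2|h|}$, we also have $\|V_a\|=O(1)$.

The component of $S_n$ in the fourth Wiener chaos is
$$I_4\big([U_a\otimes(U_a-2aH^{-1}V_a)]A_n\big).$$
In $L^2$ it lies within $Ca\|A_n\|_F$ of the Wick polynomial
$$\sum_{i,j}(A_n)_{ij}:\!e_{i-1}e_ie_{j-1}e_j\!:\ ,$$
where $C$ is an absolute constant.

Distinct unordered pairs $\{i,j\}$ give distinct, hence orthogonal, Wick monomials. Their squared norm is $4$ if $i=j$ and at least $1$ otherwise. The Wick polynomial therefore has squared norm at least $2\|A_n\|_F^2$. For small $a$ it follows that $\operatorname{Var}S_n\ge\|A_n\|_F^2$.

Next, the orthogonality of the $\phi_i$ and Lemma B1 give
$$a\|\phi_0\|_{L^2}\|b_n\|\le(\operatorname{Var}S_n)^{1/2}+C\|A_n\|_F .$$
This proves (A3).

*Step 3: convergence of $S_n$.* Fix a small $\delta>0$. Since $\widehat\eta_n\to\eta^*$, both points $\widehat\eta_n\pm\delta$ lie in $\Omega$ with probability tending to one. Comparing the criterion at these points with its value at $\widehat\eta_n$ gives, on that event,
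$$|S_n-c\widehat\eta_n|\le c\delta/2+\big(O_*(\sqrt{\epsilon_n})+1/n\big)/\delta. \tag{A4}$$
Thus $S_n$ is bounded in probability, and by Lemma B4 it is bounded in $L^2$. By (A3), $\|b_n\|$ is bounded, and then (A1) gives $\epsilon_n\to0$.

As $\delta$ is arbitrary, (A4) now shows that $S_n\to c\eta^*$ in probability. By Lemma B4 the convergence holds in $L^2$. A second use of (A3) gives $\|b_n\|\to0$ and $\|A_n\|_F\to0$.

*Step 4: the window.* The convergence $ES_n\to c\eta^*$ says that
$$\sum_{h\ge1}\big(w_n(h)-w^{(k)}(h)\big)a^{2h}\to0$$
for all small $a>0$. Since $|w_n|\le1$, every subsequence has a further subsequence that converges pointwise to some $w$. The power series with coefficients $w(h)-w^{(k)}(h)$ then vanishes on an interval, so $w=w^{(k)}$. ∎

### A.4 Proof of Theorem 3

We check (8). With $\mathbf 1$ the vector of ones, every method satisfies
$$\operatorname{Tr}A_n=1,\qquad\mathbf 1^TA_n\mathbf 1=0,\qquad\mathbf 1^Tb_n=0 .$$
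For constant $m$, the $(i,j)$ entry of $A_n$ before symmetrization is
$$\mathsf P_n(i,j\in T)/m-\mathsf P_n(t=i,\ j\in T). \tag{A5}$$

*Part 1.* Let $l=l_-+l_++1$. Cyclic invariance gives $b_n=0$. Since $\mathsf P_n(i,j\in T)\ge1-2l/n$, (A5) gives
$$(A_n)_{ij}=\frac{1\{j\in B_i\}+1\{i\in B_j\}}{2n}+O(l/n^2).$$
Hence $\|A_n\|_F^2=O(l/n)$ and
$$w_n(h)=\tfrac12\big(1\{h\le l_-\}+1\{h\le l_+\}\big)+o(1),$$
which proves the assertion.

*Part 2.* Permutation invariance and the three identities above force
$$b_n=0,\qquad A_n=(I-\mathbf 1\mathbf 1^T/n)/(n-1).$$
So $\|A_n\|_F^2=1/(n-1)$ and $|w_n(h)|\le1/(n-1)$.

*Part 3.* Here $b_n=0$. By (A5), the entries of $A_n$ are $1/n$ within a fold and $-1/(n(r-1))$ between folds. Thus $\|A_n\|_F^2=1/(r-1)$, and $r\to\infty$ is necessary.

Suppose $r\to\infty$. Interleaved folds have $w_n(h)\to0$, and contiguous folds have
$$w_n(h)=(1-hr/n)_++o(1).$$
The latter tends to $1$ if $n/r\to\infty$. Along any subsequence on which $n/r$ is bounded, it tends to $0$ for large $h$. The two methods have the same $m$, so averaging their criteria averages $b_n$, $A_n$ and $w_n$.

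*Part 4.* For the expanding window, put $q_i=\mathsf Q_n(t=i)$. The vectors $(i-1)\mathbf 1_{\{i\}}-\mathbf 1_{\{1,\dots,i-1\}}$ are orthogonal, with squared norms $i(i-1)$. By the Cauchy–Schwarz inequality,
$$\|b_n\|^2=\sum_iq_i^2\,i(i-1)\ge\Big(\sum_{i>\underline m_n}\frac1{i(i-1)}\Big)^{-1}=\underline m_n\to\infty .$$
If a method has at most $r$ training sets, then $A_n$ has rank at most $2r$ and trace $1$. Hence $\|A_n\|_F^2\ge1/(2r)$.

*Parts 5 and 6.* If all $m$ training times precede the test time, then
$$n^{3/2}\|b_n\|\ge\sum_ii\,(b_n)_i=\mathsf E\sum_{j\in T}(t-j)\ge m^2/2 .$$
So $m=o(n^{3/4})$ is necessary, and we may assume it from now on.

Use the training sets $\{t-m,\dots,t-1\}$ with test probabilities $q_t=O(1/n)$, extended by zero outside $\{m+1,\dots,n\}$. The entries (A5) are $O(1/n)$ and vanish for $|i-j|>m$. Therefore
$$\|A_n\|_F^2=O(m/n),\qquad w_n(h)=\tfrac12-\frac hm\ \ (h\le m),\qquad(b_n)_i=\sum_{j=1}^m(q_i-q_{i+j}).$$
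For uniform $q_t$ this gives
$$\|b_n\|^2=\frac{m(m+1)(2m+1)}{3(n-m)^2},$$
which proves part 5. For $q_t$ proportional to $\min(t-m,\,n+1-t)$, the increments of $q_t$ are $O(n^{-2})$. Then $\|b_n\|^2=O(m^4/n^3)$, which proves part 6. ∎

### A.5 Proof of Theorem 4

For large $n$, the value $W(\eta_w;w_n)$ lies below the other values of $W(\cdot\,;w_n)$ by a fixed margin. Theorem 1 and Markov's inequality give $P(\widehat\eta_n\ne\eta_w)=O(n^{-q})$ for every $q$. By the Cauchy–Schwarz inequality,
$$E\ell_{n+k}(\widehat\beta(\widehat\eta_n))=R_{n,k}(\eta_w)+o(n^{-2}).$$
Now apply Proposition 1. ∎

### A.6 Proof of Theorem 5

Here $H=\Sigma$, $L_3=0$, $g=\Lambda\beta$, $\Pi=\Lambda$ and $\phi_t=\Sigma^{-1}x_t\varepsilon_t$. Assumption 3 gives $E\phi_i\phi_j^T=\sigma^2\Sigma^{-1}1\{i=j\}$, and $ED_i\phi_j=0$ for $i\le j$. Thus
$$\gamma_\eta(0)=\sigma^2\operatorname{Tr}(\Sigma^{-1}\Lambda),\qquad\sum_{h\ge1}\gamma_\eta(h)=g^T\mu,$$
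which is (10).

*Part 1.* Use the notation and the event $\mathcal G$ from the proof of Lemma B3, with $T=\{1,\dots,n\}$, and let $\widehat\Sigma=X^TX/n$. The normal equations give $\widehat\Sigma d=-\Lambda\widehat\beta(\eta)/n$. So $n^2$ times the change in the in-sample loss caused by the penalty is
$$n^2\big(\delta^T\widehat\Sigma d+\tfrac12d^T\widehat\Sigma d\big)=-ng^T\delta-n\delta^T\Lambda\delta+\tfrac12g^Tv+O_*(n^{-1/2}).$$
By (B5), $nE\delta\to\mu$ and $nE\delta\delta^T\to\sigma^2\Sigma^{-1}$. The expectation therefore tends to $W(\eta;\frac12)$.

*Part 2.* This is the calculation of [1, Theorem 1]. Let $\widehat\sigma^2$ be the mean squared least squares residual, which tends to $\sigma^2$. On $\mathcal G$,
$$\|y-X\widehat\beta(\eta)\|^2/n=\widehat\sigma^2+d^T\widehat\Sigma d .$$
Uniformly in $\eta$, we have $n^2d^T\widehat\Sigma d\to g^Tv$ and $n(p-\operatorname{Tr}M)\to\operatorname{Tr}(\Sigma^{-1}\Lambda)$ in probability. Hence
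$$n^2\Big(\mathscr C_{\rm gcv}(\eta)-\frac{\widehat\sigma^2}{2(1-p/n)^2}\Big)\to W(\eta;0).$$

*Part 3.* By part 2 and Theorems 1 and 3, all three estimators approach the minimizers of $W(\cdot\,;0)$. If $\beta=0$ or $\mu=0$, this function equals $W(\cdot\,;\frac12)$.

Otherwise $\beta\mu^T+\mu\beta^T\ne0$, so some positive definite $P$ has $\beta^TP\mu\ne0$. For $\Lambda=\eta P$, the quadratic $W(\cdot\,;0)$ has a minimizer $\eta_0>0$. Take a compact interval $\Omega\subset(0,\infty)$ with $\eta_0$ in its interior. The estimators converge to $\eta_0$, where $W(\cdot\,;\frac12)$ has the nonzero derivative $-\beta^TP\mu$. ∎

### A.7 Proof of Theorem 6

In this proof $O_*$ refers to a fixed $\tau$, with constants uniform on $[0,\tau_0]$. Put
$$Z=[X,y],\qquad N=XX^T/n,\qquad G=(I+\tau N)^{-1},\qquad l=l_-+l_++1 .$$
When a set $B$ of rows is left out of the training data, the residuals on those rows are given by the standard identity (see, e.g., [1])
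$$(G_{BB})^{-1}(Gy)_B. \tag{A6}$$

*Step 1: basic bounds.* The matrix $Z$ is a linear image of $(e_j)$ under a map of norm at most $\sum_j\|C_j\|$. Lemma B4 therefore bounds the fluctuations of a function of $Z$ by its gradient. The usual bound on the norm of a Gaussian matrix, applied to each lag, gives $\|Z\|=O_*(\sqrt n)$. Hence $\|G^{-1}\|=O_*(1)$.

Differentiating $G$ and using $\|X^TG\|\le\frac12\sqrt{n/\tau}$, we obtain
$$\|dG\|_F\le\sqrt{\tau/n}\,\|dZ\|_F,\qquad\|d(Gy)\|\le O_*(1)\|dZ\|_F .$$
The vector $Gy$ is odd in $Z$, so it has mean zero. Consequently
$$G_{ij}-EG_{ij}=O_*(n^{-1/2}),\qquad(Gy)_i=O_*(1).$$
The same argument gives $(Ny)_i=O_*(1)$ and $(N^2Gy)_i=O_*(1)$. All these bounds also hold when the matrices are formed from any subset of the times $1,\dots,n+1$.

*Step 2: concentration.* Let $r_t$ be the gap CV residual at time $t$. By (A6), $r_t=O_*(\sqrt l)$. Since $EG\succeq cI$ for some $c>0$, replacing $G_{B_tB_t}$ by its mean gives
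$$r_t=(FGy)_t+O_*(l^{3/2}n^{-1/2}).$$
Here $F$ is deterministic and has bounded entries, at most $l$ of which are nonzero in each row and column. Thus $\|F\|\le Cl$, and the gradient of $\|FGy\|^2/n$ is $O_*(l^2n^{-1/2})$. It follows that
$$\mathscr C_n-E\mathscr C_n=O_*(l^2n^{-1/2}).$$
The derivative of $\mathscr C_n$ in $\tau$ is bounded by a fixed polynomial in $n$ and $\|Z\|$. A union bound over a net of polynomial size gives
$$\sup_\tau|\mathscr C_n-E\mathscr C_n|=O_p(n^{-1/2+\epsilon}) \tag{A7}$$
for all three methods in the theorem.

*Step 3: the mean of one-sided CV.* Truncating the filter $(C_j)$ after lag $l_+$ changes $Z$, and hence every residual, by $O_*(n^{-q})$ for all $q$. We may therefore assume that segments separated by at least $l_+$ omitted times are independent.

Let $t\le n-l_+$. The residual $r_t$ uses two independent segments. One has length $t$ and ends at the test point, and the other has length $n-t-l_+$. The same is true of the residual $\widetilde r_t$ at time $n+1$ when
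$$J_t=\{n-t-l_++1,\dots,n+1-t\}$$
is deleted from the training set $\{1,\dots,n\}$. By stationarity, and because the order of the training rows is irrelevant, $r_t$ and $\widetilde r_t$ have the same law.

Now form $G$ from the times $1,\dots,n+1$. The forecast residual with no deletion is $r^*=(Gy)_{n+1}/G_{n+1,n+1}$. The last row of the linear system (A6), with $B=J_t\cup\{n+1\}$, gives
$$|\widetilde r_t-r^*|\le O_*(\sqrt l)\,\|G_{n+1,J_t}\| .$$
Each row of $G$ has norm at most $1$, and each time belongs to at most $l$ of the sets $J_t$. Thus $\sum_t\|G_{n+1,J_t}\|^2\le l$, and the Cauchy–Schwarz inequality yields
$$\frac1n\sum_tE|\widetilde r_t^{\,2}-r^{*2}|=O(l^{3/2}n^{-1/2}).$$
The last $l_+$ test times contribute $O(l^2/n)$ to $E\mathscr C_n$. Together with (A7), this proves part 1.

*Step 4: the counterexamples.* For any split, form $G$ from the times $T\cup\{t\}$. Inserting $G=I-\tau N+\tau^2N^2G$ into $(Gy)_t/G_{tt}$ and using Step 1, we find that the residual is
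$$r_{t,T}=y_t-\frac\tau n\sum_{j\in T}x_t^Tx_jy_j+O_*(\tau^2),\qquad\tau\le1 .$$
Take $x_t=(y_{t-1},u_t)$, where
$$y_t=\tfrac12y_{t-1}+\varepsilon_t,\qquad u_t=-\tfrac12u_{t-1}+e'_t\in\mathbb R^{p-1}.$$
The innovations are independent and standard Gaussian, and $p/n\to\kappa$. For $h=|t-j|\ge1$, the formula for Gaussian fourth moments gives
$$E[y_tx_t^Tx_jy_j]=\tfrac49+\tfrac{16}9(p-1)(-\tfrac14)^h+O(4^{-h}).$$
Since $\sum_{h\ge1}(-\frac14)^h=-\frac15$, the expected criteria and the forecasting risk all have the form
$$\tfrac23-\tfrac49\big(1-\tfrac45\nu\kappa\big)\tau+O(\tau^2)+o(1),$$
uniformly for $\tau\le1$. Here $\nu=2$ for LOOCV, $\nu=1$ for $R_{n,1}$, and $\nu=0$ for the two-sided gap.

Choose $\kappa=1$ for LOOCV and $\kappa=2$ for the two-sided gap. In each case the linear coefficients of the criterion and the risk have opposite signs. For a small fixed $\tau_0$, (A7) shows that, with probability tending to one, $\widehat\tau_n$ lies in the outer third of $[0,\tau_0]$ farthest from the risk minimizers. On that third, the risk exceeds its infimum by a fixed positive amount. ∎

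## Appendix B. Technical Lemmas

### B.1 Moment Inequalities

Write $\Delta_jY=Y-Y^{(j)}$ and $\mathcal F_j=\sigma(e_i:i\le j)$. As in [17], $Y-EY$ is the sum of the martingale differences $E[\Delta_jY\mid\mathcal F_j]$. Burkholder's and Minkowski's inequalities give, for $q\ge2$,
$$\|Y-EY\|_{L^q}^2\le C_q\sum_j\|\Delta_jY\|_{L^q}^2. \tag{B1}$$
Orthogonality of the differences and Hölder's inequality give, for conjugate exponents $r,r'$,
$$|\operatorname{Cov}(Y,Y')|\le\sum_j\|\Delta_jY\|_{L^{r'}}\|\Delta_jY'\|_{L^r}. \tag{B2}$$

Below, $\zeta_t,\zeta'_t,\zeta''_t$ are sequences of the form $f(\ell_t)-Ef(\ell_t)$, with $f$ real and Lipschitz on $C^5(\Theta)$. They include the coordinates of $\xi_t$, and they satisfy $\|\Delta_j\zeta_t\|_{L^q}\le C\vartheta_q(t-j)$.

**Lemma B1.** *We have $\sum_h|E\zeta_0\zeta'_h|<\infty$. For every vector $b$ and symmetric matrix $A$,*
$$\sum_ib_i\zeta_i=O_*(\|b\|),\qquad\sum_{i,i'}A_{ii'}(\zeta_i\zeta'_{i'}-E\zeta_i\zeta'_{i'})=O_*(\|A\|_F).$$

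*Proof.* Summability follows from (B2). The linear bound follows from (B1) and Young's convolution inequality.

For the quadratic form $Y$, write
$$\Delta_jY=\sum_i(\Delta_j\zeta_i)\sum_{i'}A_{ii'}\zeta'_{i'}+\sum_{i'}(\Delta_j\zeta'_{i'})\sum_iA_{ii'}\zeta_i^{(j)} .$$
Hölder's inequality and the linear bound give
$$\|\Delta_jY\|_{L^q}\le C\sum_i\vartheta_{2q}(i-j)\|A_{i\cdot}\| .$$
Apply (B1) and Young's inequality again. ∎

**Lemma B2.** *Let $Y_T=1$ or $Y_T=m\bar\zeta'\bar\zeta''$. Then $\mathsf E[\zeta_tY_T]=O_*(\sqrt{\epsilon_n})$.*

*Proof.* We have $\bar\zeta'=O_*(m^{-1/2})$ by Lemma B1, and $\Delta_j\bar\zeta'=O_*(1/m)$. Therefore, uniformly in $j$,
$$Y_T=O_*(1),\qquad\Delta_jY_T=O_*(m^{-1/2}). \tag{B3}$$
It follows that $U=\mathsf E[\zeta_tY_T]$ satisfies $U=O_*(1)$ and $\Delta_jU=O_*(\epsilon_n)$.

Let $q$ be even. Since $E\zeta_t=0$,
$$EU^q=\mathsf E\operatorname{Cov}(\zeta_t,Y_TU^{q-1}).$$
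Also,
$$|\Delta_j(Y_TU^{q-1})|\le|\Delta_jY_T||U|^{q-1}+(q-1)|Y_T^{(j)}||\Delta_jU|(|U|+|U^{(j)}|)^{q-2}.$$
Take $1/r=1-1/(2q)$. By Hölder's inequality and $\|U\|_{L^q}\le C_q$, the right side has $L^r$ norm at most $C_q\epsilon_n\|U\|_{L^q}^{q-2}$. Now (B2) and the summability of $\vartheta_{2q}$ give
$$\|U\|_{L^q}^q\le C_q\epsilon_n\|U\|_{L^q}^{q-2},$$
which proves the claim. ∎

### B.2 Expansion for a Single Split

**Lemma B3.** *Let $\widetilde\beta_T$ minimize $\bar\ell$ over $\Theta$. There are deterministic tensors $c_\eta,c'_\eta$, bounded on $\Omega$, such that for every finite nonempty $T\subset\mathbb Z$ and every $t$,*
$$\begin{aligned}m^2\big[\ell_t(\widehat\beta_T(\eta))-\ell_t(\widetilde\beta_T)\big]={}&\tfrac12g^Tv+m\,g^T(\phi_t-\bar\phi)-m\Psi_\eta(\bar\xi-\xi_t,\bar\xi)\\&+\langle c_\eta,\xi_t\rangle+\langle c'_\eta,\,m\,\xi_t\otimes\bar\xi\otimes\bar\xi\rangle+O_*(m^{-1/2}).\end{aligned}$$
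*The same holds if the test loss is an independent copy of $\ell_0$.*

*Proof. Localization.* Choose a closed ball around $\beta$, inside the interior of $\Theta$, on which $\nabla^2L\succeq\frac34H$. For a small constant $c_0$, let
$$\mathcal G=\big\{|\bar\ell-L|_2\le c_0,\ \ |\bar\ell|_5\le E|\ell_0|_5+1\big\}.$$
Apply Lemma B1 to $|\ell_i|_5$, and to the derivatives of $\ell_i$ of order at most two at the points of a fixed, sufficiently fine net of $\Theta$. Markov's inequality gives $P(\mathcal G^c)=O(m^{-q})$ for every $q$. All terms in the lemma are $O_*(m^2)$, so we may work on $\mathcal G$ and assume that $m$ is large.

Then $\widetilde\beta_T$ and all $\widehat\beta_T(\eta)$ lie in the ball and are stationary points of their objectives, and $\nabla^2\bar\ell\succeq H/2$ there. Since $\bar\xi=O_*(m^{-1/2})$,
$$\delta:=\widetilde\beta_T-\beta=O_*(m^{-1/2}),\qquad d:=\widehat\beta_T(\eta)-\widetilde\beta_T=O(1/m).$$

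For the unconstrained estimator (2), take $\Theta$ to be a ball around $\beta$. By convexity, (2) coincides with (3) on $\mathcal G$. Off $\mathcal G$ its norm is at most $C\sum_{i\in T}\|x_iy_i\|=O_*(m)$, so $\mathcal G^c$ is again negligible.

*Effect of the penalty.* Put $\widehat v=\nabla^2\bar\ell(\widetilde\beta_T)^{-1}\nabla\pi_\eta(\widetilde\beta_T)$. Expanding the stationarity equation for $\widehat\beta_T(\eta)$ at $\widetilde\beta_T$ gives
$$d=-\frac{\widehat v}m+\frac u{m^2}+O_*(m^{-5/2}),\qquad u=H^{-1}\big(\Pi v-\tfrac12L_3[v,v]\big).$$
The left side of the lemma is therefore
$$-m\,\widehat v^T\nabla\ell_t(\widetilde\beta_T)+\tfrac12g^Tv+\big[u^T\nabla\ell_t(\beta)+\tfrac12v^TD_tv\big]+O_*(m^{-1/2}). \tag{B4}$$
The bracket defines $\langle c_\eta,\xi_t\rangle$.

*The first term of (B4).* Expanding $\nabla\bar\ell(\beta+\delta)=0$ gives
$$\delta=\bar\phi-H^{-1}\big(\bar D\bar\phi+\tfrac12L_3[\bar\phi,\bar\phi]\big)+O_*(m^{-3/2}). \tag{B5}$$
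Taylor's formula, with the $C^5$ bounds available on $\mathcal G$, then gives
$$\widehat v=v+H^{-1}\big(\Pi\bar\phi-\bar Dv-L_3[v,\bar\phi]\big)+Q_\eta(\bar\xi)+O_*(m^{-3/2}),$$
where $Q_\eta$ is a homogeneous quadratic map with bounded deterministic coefficients. Since $\nabla\bar\ell(\widetilde\beta_T)=0$, we may subtract this quantity from $\nabla\ell_t(\widetilde\beta_T)$ and obtain
$$\nabla\ell_t(\widetilde\beta_T)=-H(\phi_t-\bar\phi)+(D_t-\bar D)\delta+\tfrac12\nabla^3(\ell_t-\bar\ell)(\beta)[\delta,\delta]+O_*(m^{-3/2}).$$

Insert (B5) and multiply the last two expansions. Up to $O_*(m^{-3/2})$, the product $-\widehat v^T\nabla\ell_t(\widetilde\beta_T)$ is linear in $\xi_t-\bar\xi$, with coefficients that are polynomials of degree at most two in $\bar\xi$.

- The part of degree zero is $g^T(\phi_t-\bar\phi)$.
- The part of degree one is
$$(\phi_t-\bar\phi)^T\big(\Pi\bar\phi-\bar Dv-L_3[v,\bar\phi]\big)-v^T(D_t-\bar D)\bar\phi=\Psi_\eta(\xi_t-\bar\xi,\bar\xi).$$
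- The part of degree two has the form $\langle c'_\eta,(\xi_t-\bar\xi)\otimes\bar\xi\otimes\bar\xi\rangle$, in which $\bar\xi^{\otimes3}=O_*(m^{-3/2})$.

Multiplying by $m$ and substituting in (B4) completes the proof. ∎

### B.3 Two Gaussian Facts

**Lemma B4.**

1. *[20, Chapters 5–6] On the sum of the Wiener chaoses of order at most four, boundedness in probability implies boundedness in $L^2$, and convergence in probability implies convergence in $L^2$.*
2. *[21] If $e$ is a standard Gaussian vector, $f$ is locally Lipschitz and $1\le q<\infty$, then*
$$\|f(e)-Ef(e)\|_{L^q}\le C_q\big\|\,\|\nabla f(e)\|\,\big\|_{L^q},$$
*where $C_q$ does not depend on the dimension.*
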